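# A rank-based second-order improvement of the kernel-smoothed ROC curve

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the mean squared error of ROC curve estimators at a fixed point $t\in(0,1)$, for samples of comparable sizes $m$ and $n$. Pulit (2016) stated that his transformation-invariant kernel estimator can save more than order $n^{2/3}$ observations over Lloyd's estimator with bandwidths of order $n^{-1/3}$. We show that this statement is false, and we construct a rank estimator for which it is true. The new estimator has this advantage whenever $R''$ is continuous at $t$ and $R'(t)>0$. If $R$ is also $\beta$-smooth near $t$, with $\beta>2$ in a countable set chosen in advance, the saving is at least of order $n^{1/3}(n\log n)^{(\beta-1)/(2\beta-1)}$. For every other $\beta>2$, at most a factor $\log n$ is lost. This order, including the logarithm, is the best possible among estimators whose mean squared error exceeds the efficient variance by at most $O(n^{-4/3})$ at each twice continuously differentiable curve with positive slope. No such estimator attains it, uniformly on Hölder balls, for uncountably many $\beta$.

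**Keywords** ROC curve · Kernel smoothing · Deficiency · Adaptive estimation · Rank statistics

**Mathematics Subject Classification** 62G05 · 62G20

## 1 Introduction

The receiver operating characteristic (ROC) curve records the trade-off between the two kinds of error made by a diagnostic test. Suppose that the scores of healthy and diseased individuals have distribution functions $F$ and $G$, continuous and strictly increasing on a common support. The curve is
$$R(t)=1-G(F^{-1}(1-t)),\qquad t\in[0,1].$$
Given independent samples $X_1,\dots,X_m$ from $F$ and $Y_1,\dots,Y_n$ from $G$, with empirical distribution functions $F_m$ and $G_n$, its empirical version is
$$R_{m,n}(t)=1-G_n(F_m^{-1}(1-t)),\qquad t\in[0,1).$$
We set $R_{m,n}=0$ on $(-\infty,0)$ and $R_{m,n}=1$ on $[1,\infty)$. For its first-order theory see Hsieh and Turnbull (1996).

Smoothing can lower the second term of the mean squared error (MSE). Lloyd (1998) replaced $F_m$ and $G_n$ by kernel estimators. With suitable bandwidths of order $n^{-1/3}$, this saves order $n^{2/3}$ observations over the empirical curve (Lloyd and Yong 1999; see also Hall and Hyndman 2003). The local linear estimator of Peng and Zhou (2004) gives a saving of the same order.

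Pulit (2016) considered the transformation-invariant estimator
$$\hat R_h(t)=\frac1n\sum_{i=1}^n\mathcal K\Big(\frac{t-1+F_m(Y_i)}h\Big)=\int K(x)R_{m,n}(t+hx)\,dx, \tag{1}$$
where $K$ is the Epanechnikov kernel and $\mathcal K$ is its distribution function. His Theorem 2 asserts that bandwidths $h$ between $n^{-1/2}$ and $n^{-1/3}$ give a saving of order $h^{-2}$ over Lloyd's estimator, provided that $R''$ is continuous at $t$ and $R'(t)>0$. We show that the variance expansion behind this assertion is wrong and that the saving is only $O(n^{2/3})$. The question is then whether any estimator does better at all these curves, and by how much. This paper answers that question.

The closest other work concerns a single distribution function. Reiss (1981), Falk (1983) and Berg and Politis (2009) obtained savings that grow with the smoothness, using bandwidths matched to it. Golubev and Levit (1996) developed a second-order minimax theory. We shall see that, for the ROC curve, the larger savings given by matched bandwidths must be paid for at some twice differentiable curves.

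Our construction uses several known ideas. Bounded corrections of an efficient estimator go back to Efron and Morris (1971) and Bickel (1983). We also use kernels of infinite order, as in Berg and Politis (2009), and a deconvoluting kernel in the sense of Stefanski and Carroll (1990). Brown et al. (1997) showed, for first-order risks, that superefficiency can occur at every point of a nonparametric model. Theorem 2(a) below is a second-order phenomenon of that kind. Our lower bounds start from the differential inequality method of Hodges and Lehmann (1951).

Section 2 contains the corrected expansion, the new estimator and the lower bounds. Section 3 discusses bandwidths. The theorems are proved in Appendix 1, using lemmas from Appendix 2.

## 2 Main results

Fix $t\in(0,1)$ and assume throughout that
$$m=m(n),\qquad m/n=\lambda+O(n^{-1/3}),\qquad \lambda\in(0,\infty). \tag{M}$$
Our basic smoothness condition is the one used by Pulit:

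**(A)** $R''$ exists near $t$ and is continuous at $t$.

Write $r=R'(t)$ and
$$V_n(s)=\frac{R(s)(1-R(s))}n+\frac{R'(s)^2s(1-s)}m,\qquad \nu_n=\frac rn+\frac{r^2}m .$$
The *gain* of an estimator $T_n$ of $R(t)$ is
$$\Gamma_n(T_n)=V_n(t)-E(T_n-R(t))^2 .$$

To express gains as numbers of observations, let $\tilde R_n$ be any reference estimator with
$$0<\mathrm{MSE}(\tilde R_n)=V_n(t)+O(n^{-4/3}). \tag{L}$$
This is the standard expansion for Lloyd's estimator with bandwidths of order $n^{-1/3}$, and for the Peng–Zhou estimator; see formula (11) and Remark 2 of Pulit (2016). Define
$$b_n(T_n)=\min\{j:\mathrm{MSE}(\tilde R_j)\le \mathrm{MSE}(T_n)\},\qquad A=R(t)(1-R(t))+\frac{r^2t(1-t)}\lambda .$$
If $\Gamma_n(T_n)=o(1/n)$, then
$$b_n(T_n)-n=(1+o(1))\frac{n^2\Gamma_n(T_n)}A+O(n^{2/3}). \tag{2}$$
Indeed, $b_n\to\infty$ and $\mathrm{MSE}(\tilde R_{b_n})\le\mathrm{MSE}(T_n)<\mathrm{MSE}(\tilde R_{b_n-1})$. Hence $A/b_n+O(b_n^{-4/3})=A/n-\Gamma_n(T_n)+O(n^{-4/3})$, which gives first $b_n\sim n$ and then (2).

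**Theorem 1** *Assume (A). Let $K$ in (1) be any bounded even function supported on $[-1,1]$ with $\int K=1$. For every positive sequence $h\to0$,*
$$\mathrm{Bias}(\hat R_h(t))=\tfrac12R''(t)h^2\int x^2K(x)\,dx+o(h^2)+O(1/n),$$
$$\mathrm{Var}(\hat R_h(t))=V_n(t)-\psi(K)\,\nu_nh+o(h/n+n^{-3/2}),$$
*where $\psi(K)=\frac12\iint|x-y|K(x)K(y)\,dx\,dy$. If also (L) holds and $h=O(n^{-1/3})$, then $b_n(\hat R_h(t))-n=O(n^{2/3})$.*

**Remark 1** For the Epanechnikov kernel, $\psi(K)=9/35$. If $nh^3\to0$, Theorem 1 gives $h^2(b_n-n)\to0$ and $b_n/n\to1$. The second and third limits in Pulit's Theorem 2 are therefore false when $r>0$.

The terms of orders $m^{-2}h^{-2}$ and $m^{-3}h^{-4}$ in his variance formula (7) come from expanding $\mathcal K$ as a cubic across its knots $\pm1$. This overlooks the point masses of $K''$ at the knots, which cancel the integral $-3$ of its smooth part. The term in $r^2h/m$ in that formula also has the wrong sign.

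We now define the new estimator. Put $h_0=n^{-1/3}$ and $\tau=n^{-2/3}$, and let $\hat R_{h_0}$ use the Epanechnikov kernel. For $n\ge3$, call $h$ *admissible* if $h_0\le h\le1/\log n$.

Fix a real even Schwartz function $\gamma$ with $\gamma(0)=1$ whose Fourier transform vanishes near zero, so that all its moments are zero. Fix an even $C^\infty$ function $\chi$ that is supported on $[-1,1]$ and equals one near zero. Set $\gamma_h(x)=\gamma(x)\chi(\sqrt h\,x)$ and $k_h=-\gamma_h''$. A local contrast of the empirical curve and an estimate of its variance are
$$D_h=\int k_h(x)R_{m,n}(t+hx)\,dx,\qquad \hat\sigma_h^2=h\Big(\frac{\hat r}n+\frac{\hat r^2}m\Big)\int\gamma'(x)^2dx,$$
where
$$\hat r=\frac1n+\frac{R_{m,n}(t+h_0)-R_{m,n}(t-h_0)}{2h_0}.$$
Let $\omega_h=(1+\frac18\log\min\{h/h_0,1/h\})^{1/2}$ and
$$\phi_h(x)=\arctan x+\frac1\pi\int_0^{\omega_h}\Big(1-\frac u{\omega_h}\Big)^2e^{u^2/2}\,\frac{\sin ux}u\,du. \tag{3}$$

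Choose a countable set $\mathcal B=\{\beta_1,\beta_2,\dots\}\subset(2,\infty)$, for example all rationals greater than 2. For $\beta>2$ put $h_\beta=(n\log n)^{-1/(2\beta-1)}$. For $j=1,2,\dots$, give the bandwidth $2^jh_0$ the weight $\frac14(j^{-2}+1/\log n)$, and give $h_{\beta_j}$ the weight $\frac14j^{-2}$. Discard the inadmissible bandwidths. The remaining weights $w_h$ sum to less than one. Define
$$R_n^*(t)=\hat R_{h_0}(t)-\tau\sum_hw_h\,\phi_h(D_h/\hat\sigma_h). \tag{4}$$

**Remark 2** The estimator (4) is a function of $R_{m,n}$. It is therefore invariant under strictly increasing transformations of the data, and it involves no unknown quantity. Unlike Pulit's estimator, it need not be monotone in $t$. It may be truncated to $[0,1]$ without increasing its MSE.

Let $C^\beta$ be the space of functions with $\lfloor\beta\rfloor$ continuous derivatives, the last being Hölder of order $\beta-\lfloor\beta\rfloor$ if $\beta$ is not an integer. For $M>1/\min(t,1-t)$, let $\mathcal H(\beta,M)$ consist of the pairs $(F,G)$ for which $r\ge1/M$ and $R$ has $C^\beta$ norm at most $M$ on $[t-1/M,t+1/M]$. Put
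$$\Delta_n(\beta)=n^{1/3}(n\log n)^{(\beta-1)/(2\beta-1)}.$$

**Theorem 2**

*(a) If (A) holds and $r>0$, then $n^{4/3}\Gamma_n(R_n^*(t))\to\infty$. Under (L), it follows that*
$$\frac{b_n(R_n^*(t))-n}{n^{2/3}}\to\infty .$$

*(b) For every $\beta\in\mathcal B$, the estimator $T_n=R_n^*(t)$ satisfies*
$$\liminf_{n\to\infty}\ \inf_{\mathcal H(\beta,M)}\frac{n^2\Gamma_n(T_n)}{\Delta_n(\beta)}>0\qquad\text{for every }M. \tag{5}$$
*Consequently $\liminf\,(b_n(T_n)-n)/\Delta_n(\beta)>0$ at each pair in $\mathcal H(\beta,M)$ at which (L) holds. For every other $\beta>2$, both statements hold with $\Delta_n(\beta)/\log n$ in place of $\Delta_n(\beta)$.*

For example, $\Delta_n(3)=n^{11/15}(\log n)^{2/5}$. The exponent of $n$ increases to $5/6$ as $\beta\to\infty$.

For the lower bounds, let $\Theta_\beta$, $\beta\ge2$, be the set of pairs $\theta=(f,g)$ of strictly positive $C^{\beta-1}$ densities on $[0,1]$. Every such pair satisfies (A) and $r>0$. We use the condition
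$$\liminf_{n\to\infty}n^{4/3}\Gamma_n(T_n)>-\infty\qquad\text{at each }\theta\in\Theta_2. \tag{S}$$
It asks that $T_n$ never lose more than is allowed in (L), with no uniformity in $\theta$. By Theorem 2(a), $R_n^*(t)$ satisfies (S).

**Theorem 3** *Let $T_n$ be any estimators of $R(t)$, not necessarily based on ranks, and let $a_n\to\infty$.*

*(a) For each $\beta\ge2$ there is a $\theta\in\Theta_\beta$ at which $n^2\Gamma_n(T_n)<a_nn^{(2\beta-2)/(2\beta-1)}$ for infinitely many $n$.*

*(b) Assume (S) and let $\beta>2$. There are $M$ and $C$ such that, for all large $n$,*
$$\inf_{\mathcal H(\beta,M)}n^2\Gamma_n(T_n)\le C\Delta_n(\beta).$$
*There is also a $\theta\in\Theta_\beta$ at which $n^2\Gamma_n(T_n)<a_n\Delta_n(\beta)$ for infinitely many $n$.*

*(c) Assume (S). The set of $\beta>2$ for which (5) holds is at most countable.*

Part (a) with $\beta=2$ shows that no estimator can guarantee a rate of divergence in Theorem 2(a). Thus the rates stated by Pulit cannot be recovered by changing the estimator. Part (b) shows that $\Delta_n(\beta)$ is the exact optimal order under (S). By part (c) and Theorem 2, one estimator satisfying (S) can attain (5) for all $\beta$ in a given set if and only if that set is countable.

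## 3 Bandwidth selection

For the Epanechnikov kernel, Theorem 1 gives
$$\Gamma_n(\hat R_h(t))=\tfrac9{35}\nu_nh-\tfrac1{100}R''(t)^2h^4+o(h/n+h^4+n^{-3/2}).$$
If $r>0$ and $R''(t)\ne0$, the asymptotically best bandwidth is $\{45\nu_n/(7R''(t)^2)\}^{1/3}$, and its gain has order $n^{-4/3}$. The bandwidth of order $n^{-1/2}$ recommended by Pulit gains only order $n^{-3/2}$.

A kernel of higher order shows why Theorem 3(b) needs (S). Take an integer $p>\beta/2$, let $K_0$ be the triangular density on $[-1/p,1/p]$, and let $K$ have Fourier transform $\hat K=1-(1-\hat K_0)^p$. Then
$$\psi(K)=\frac1{2\pi}\int\frac{1-\hat K(u)^2}{u^2}\,du>0 .$$
By Lemma 1, the bias at each pair in $\Theta_\beta$ is $O(h^\beta+1/n)$. The choice $h=n^{-1/(2\beta-1)}/\log n$ therefore makes $n^2\Gamma_n$ of order $n^{(2\beta-2)/(2\beta-1)}/\log n$. For $\beta>2$ this exceeds $\Delta_n(\beta)$ by a power of $n$. By Theorem 3(b), every estimator with such a gain throughout $\Theta_\beta$ violates (S).

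The estimator (4) does not select a bandwidth. A scale at which $D_h$ is heavily biased costs only $O(\tau^2)$, because $\phi_h$ levels off at infinity. A scale with small bias gains order $\tau\omega_h\sqrt{h/n}$ before weighting. The factor $\omega_h$ comes from the integral in (3), and it produces the logarithm in $\Delta_n(\beta)$. These results are asymptotic, and we make no claim about small samples.

## Appendix 1: Proofs of the theorems

We write $c,C$ for positive constants that may change from line to line, and we often use
$$\tau=h_0^2=1/(nh_0),\qquad \tau^2=h_0/n .$$

The variables $U_j=1-F(X_j)$ are uniform, and the $Z_i=1-F(Y_i)$ have distribution function $R$. Denote their empirical distribution functions by $H_m$ and $\bar R_n$. Put $\alpha=\bar R_n-R$. Put $\eta(z)=H_m(z)-z$ on $[0,1]$ and $\eta=0$ elsewhere. Define
$$\ell(s)=\alpha(s)-R'(s)\eta(s),\qquad L=\ell(t),\qquad \Sigma(s,u)=E\,\ell(s)\ell(u).$$
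Then $\Sigma(s,s)=V_n(s)$.

*Proof (of Theorem 1)* By Lemma 1, $E\hat R_h(t)=\int K(x)R(t+hx)\,dx+O(1/n)$, and Taylor's formula gives the bias. The same lemma gives
$$\mathrm{Var}(\hat R_h(t))=\int K(x)V_n(t+hx)\,dx-\psi(K)\nu_nh+O(h^2/n)+o(n^{-3/2}).$$
Both numerators in $V_n(s)$ are differentiable at $t$, and $K$ is even. The integral is therefore $V_n(t)+o(h/n)$. If $h=O(n^{-1/3})$, the two expansions give $\Gamma_n=O(n^{-4/3})$, and (2) applies. ∎

*Proof (of Theorem 2)* The estimator (4) is a convex combination of $\hat R_{h_0}(t)$ and the estimators
$$T_h=\hat R_{h_0}(t)-\tau\phi_h(D_h/\hat\sigma_h).$$
The gain is a concave function of the estimator, so Lemma 4 yields
$$n^{4/3}\Gamma_n(R_n^*(t))\ge c\sum_h\frac{w_h\,\omega_h\sqrt{h/h_0}}{1+\omega_h^2\,nd_h^2/h}-C, \tag{6}$$
where
$$d_h=\int k_h(x)R(t+hx)\,dx=-h^2\int\gamma_h(x)R''(t+hx)\,dx.$$
The moments of $\gamma$ vanish and $\gamma$ decays rapidly. Hence each moment of $\gamma_h$ is $O(h^a)$ for every $a>0$.

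(a) Fix $j$ and take $h=2^jh_0$. For large $n$ this bandwidth is admissible, and $\omega_h\ge1$ does not depend on $n$. By (A), $d_h=o(h^2)$, so $nd_h^2/h\to0$. All terms of the sum in (6) are nonnegative. Thus, for every $J$,
$$\liminf_{n\to\infty} n^{4/3}\Gamma_n(R_n^*(t))\ge\frac c4\sum_{j=1}^J\frac{2^{j/2}}{j^2}-C .$$
Let $J\to\infty$.

(b) On $\mathcal H(\beta,M)$, the function $R''(t+x)$ differs by $O(|x|^{\beta-2})$ from a polynomial with bounded coefficients. Hence $|d_h|\le Ch^\beta$.

For large $n$, every $h\in[h_\beta,2h_\beta]$ is admissible and has $\omega_h^2\asymp\log n$. Its denominator in (6) is bounded, because $h_\beta^{2\beta-1}n\log n=1$. Moreover, $n^{2/3}\omega_h\sqrt{h/h_0}\asymp\Delta_n(\beta)$. If such an $h$ occurs in (4), then uniformly on $\mathcal H(\beta,M)$,
$$n^2\Gamma_n(R_n^*(t))\ge c\,w_h\Delta_n(\beta)-Cn^{2/3}.$$
For $\beta=\beta_j$ take $h=h_\beta$, whose weight is $1/(4j^2)$. Otherwise take a bandwidth $2^jh_0$ in this interval, whose weight is at least $1/(4\log n)$. Since $\Delta_n(\beta)/(n^{2/3}\log n)\to\infty$, the bounds on the gain follow.

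Finally, Lemma 3 and (12) give $|R_n^*(t)-\hat R_{h_0}(t)|\le C\tau n^{1/48}=o(n^{-1/2})$. So $\Gamma_n(R_n^*(t))=o(1/n)$, and (2) gives the statements about $b_n$. ∎

*Proof (of Theorem 3)* Truncation to $[0,1]$ cannot decrease the gain, so assume $0\le T_n\le1$. Write $\Gamma_n(\theta)$ and $B(\theta)$ for the gain and bias at $\theta$. Both are continuous in the uniform norm.

With the $C^{\beta-1}$ norm, $\Theta_\beta$ is an open subset of a closed affine subspace of a Banach space, so Baire's theorem applies. By a *ball* we mean an open ball of $\Theta_\beta$ on which both densities are bounded away from zero. Each ball lies in some $\mathcal H(\beta,M)$. The directions $v_{\theta,h}$ used below are defined before Lemma 5.

(a) Take a ball with centre $\theta$, and put $h=n^{-1/(2\beta-1)}$ and $l=\epsilon h^{\beta-1}$. By Lemma 5, for a small fixed $\epsilon$ the points $\theta_a=\theta+av_{\theta,h}$, $|a|\le l$, lie in the ball. With $b(a)=B(\theta_a)$, they satisfy
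$$\Gamma_n(\theta_a)\le-\frac2nb'(a)-\frac12b(a)^2+\frac{Ch}n .$$
Integrate against the density $p(a)=l^{-1}\cos^2(\pi a/2l)$ on $[-l,l]$. Integrating by parts and completing the square, we get
$$n^2\int\Gamma_n(\theta_a)p(a)\,da\le2\int\frac{p'^2}p+Cnh=\frac{2\pi^2}{l^2}+Cnh\le Cn^{(2\beta-2)/(2\beta-1)}.$$
So, for each $N$, the closed set on which $n^2\Gamma_n\ge a_nn^{(2\beta-2)/(2\beta-1)}$ for all $n\ge N$ contains no ball. These sets cannot cover $\Theta_\beta$.

(b) Let $\mathcal O$ be the ball of Lemma 6, with smooth centre $\theta_0$. Take any ball of $\Theta_\beta$ inside $\mathcal O$, with centre $\theta$. Put $h=h_\beta$ and $u=v_{\theta,h}$. For a small fixed $\epsilon$, the segment from $\theta$ to $\theta+\epsilon h^{\beta-1}u$ lies in this ball.

Since $|B|\le C\tau$ on $\mathcal O$, the mean value theorem gives a point $\theta'$ on the segment with $|\partial_uB(\theta')|\le C\tau h^{1-\beta}$. Now
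$$\sqrt{nh_\beta\log n}=h_\beta^{1-\beta},\qquad n\tau h_\beta^{1-\beta}=\Delta_n(\beta), \tag{7}$$
so (17) gives $n^2\Gamma_n(\theta')\le C\Delta_n(\beta)$ for all large $n$. This proves the first assertion. The second follows from Baire's theorem on the nonempty open set $\mathcal O\cap\Theta_\beta$, as in (a).

(c) Suppose that (5) holds for $\beta$. Fix a ball $\mathcal U_\beta\subset\mathcal O$ of $\Theta_\beta$ with centre $\theta_0$. On this ball, $n^2\Gamma_n\ge c_\beta\Delta_n(\beta)$ for some $c_\beta>0$ and all large $n$. Put $h=\zeta h_\beta$, where $\zeta\in(0,1)$ is so small that $C\sqrt\zeta\le c_\beta/2$ for the constant $C$ in (17).

Let $\theta$ lie in the concentric ball of half the radius, and put $u=v_{\theta,h}$. For a small fixed $\epsilon_\beta$, the step from $\theta$ to $\theta+\epsilon_\beta h^{\beta-1}u$ stays in $\mathcal U_\beta$. By (7) and (17), along this step
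$$\partial_uB\le-\tfrac14c_\beta\tau h_\beta^{1-\beta}.$$
The step therefore lowers $B$ by at least $\delta_\beta\tau$, where $\delta_\beta=\frac14c_\beta\epsilon_\beta\zeta^{\beta-1}>0$ does not depend on $n$ or $\theta$. By Lemma 5, its norm in $C^{\beta'-1}$ is $O(h^{\beta-\beta'})=o(1)$ for $2<\beta'<\beta$.

If (5) holds for uncountably many $\beta$, there is a $\delta>0$ with $\delta_\beta\ge\delta$ for infinitely many of them. Choose $k$ of these. Starting from $\theta_0$, take their steps in decreasing order of $\beta$. For large $n$, each step starts in its own half ball, since the earlier steps are $o(1)$ in its norm. The bias falls by at least $k\delta\tau$ within $\mathcal O$. For large $k$ this contradicts $|B|\le C\tau$. ∎

## Appendix 2: Auxiliary lemmas

In Lemmas 1, 2 and 4 we assume (A). We fix a closed interval $I\subset(0,1)$ around $t$ such that $R''$ is bounded on a neighbourhood of $I$. The estimates depend on $R$ only through this neighbourhood, bounds for $R'$ and $R''$ on it, and the modulus of continuity of $R''$ at $t$. In Lemma 4 they also depend on a lower bound for $r$. They are thus uniform on $\mathcal H(\beta,M)$ for $\beta>2$.

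**Lemma 1** *Uniformly for $s,u\in I$,*
$$ER_{m,n}(s)=R(s)+O(1/n),\qquad \mathrm{Cov}(R_{m,n}(s),R_{m,n}(u))=\Sigma(s,u)+O(n^{-3/2}).$$
*The last remainder is $o(n^{-3/2})$ uniformly on any sequence of neighbourhoods shrinking to $t$. Also,*
$$\Sigma(s,u)=\tfrac12\{V_n(s)+V_n(u)\}-\tfrac12\nu_n|s-u|+O\big(\{(s-t)^2+(u-t)^2\}/n\big). \tag{8}$$

*Proof* Almost surely $R_{m,n}(s)=\bar R_n(Q(s))$, where $Q(s)=U_{(\lfloor ms\rfloor+1)}$. Put $\delta_s=Q(s)-s$ and let $s\le u$. The moments of uniform order statistics give
$$E\delta_s=O(n^{-1}),\qquad \|\delta_s\|_p=O(n^{-1/2}),\qquad \mathrm{Cov}(\delta_s,\delta_u)=s(1-u)/m+O(n^{-2})$$
for each fixed $p$. The regression of either of $\delta_s,\delta_u$ on the other is linear with bounded slope, and their third central moments are $O(n^{-2})$. So $\mathrm{Cov}(\delta_s^2,\delta_u)$ and $\mathrm{Cov}(\delta_u^2,\delta_s)$ are $O(n^{-2})$.

Write
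$$R(Q(s))=R(s)+R'(s)\delta_s+\varepsilon_s,\qquad |\varepsilon_s|\le C\delta_s^2. \tag{9}$$
This gives the mean. Conditioning on the $U_j$ shows that the covariance equals
$$n^{-1}E\big[R(Q(s))\{1-R(Q(u))\}\big]+\mathrm{Cov}\big(R(Q(s)),R(Q(u))\big).$$
By (9), this is
$$\Sigma(s,u)+R'(s)\mathrm{Cov}(\delta_s,\varepsilon_u)+R'(u)\mathrm{Cov}(\delta_u,\varepsilon_s)+O(n^{-2}).$$
The two middle terms are $O(n^{-3/2})$. If $s\to t$, then (A) gives $\|\varepsilon_s-\frac12R''(t)\delta_s^2\|_2=o(1/n)$. So the middle terms are $o(n^{-3/2})$ when $s,u\to t$.

For (8), write
$$\ell(s)-\ell(u)=\{\alpha(s)-\alpha(u)\}-R'(s)\{\eta(s)-\eta(u)\}-\{R'(s)-R'(u)\}\eta(u).$$
The first term is independent of the others. The variances of the first two terms sum to $\nu_n|s-u|$, up to the remainder in (8). The variance of the third term and its covariance with the second are $O((s-u)^2/n)$. Polarization gives (8). ∎

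**Lemma 2** *Let $h$ be admissible. Let $k$ be Lipschitz and supported on $|x|\le h^{-1/2}$, with $|k(x)|+|k'(x)|\le C(1+|x|)^{-4}$ almost everywhere. For large $n$,*
$$\Big\|\int k(x)\,(R_{m,n}-R-\ell)(t+hx)\,dx\Big\|_2\le\frac C{n\sqrt h}.$$

*Proof* For large $n$, all relevant points $s=t+hx$ lie in $I$. By (9),
$$(R_{m,n}-R-\ell)(s)=\varepsilon_s+\{\alpha(Q(s))-\alpha(s)\}+R'(s)\{\delta_s+\eta(s)\}.$$
Denote the integrals of these three terms against $k$ by $\rho_1,\rho_2,\rho_3$. They are bounded, and $\|\rho_1\|_2\le C/n$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the event $\Omega=\{\sup|\eta|\le h\}$ fails with probability at most $Ce^{-2mh^2}\le Ce^{-cn^{1/3}}$. It therefore suffices to work on $\Omega$. Put $w(z)=(1+|z-t|/h)^{-4}$, and note that $w(z+y)\le16w(z)$ for $|y|\le h$.

Let $A_1(z)=\int k(x)1\{z\le t+hx\}\,dx$, so that $|A_1'|\le Cw/h$. Given the $U_j$, the term $\rho_2$ is the centred average of the independent variables $A_1(H_m(Z_i))-A_1(Z_i)$. Hence
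$$E\rho_2^21_\Omega\le\frac C{nh^2}\int w(z)^2E\eta(z)^2\,dR(z)\le\frac C{n^2h}.$$

For $\rho_3$, let $a(s)=h^{-1}k((s-t)/h)R'(s)$, so that $|a'|\le Cw/h^2$. Put
$$A_2(z)=\int_z^\infty a(s)\,ds,\qquad \Lambda(z,y)=A_2(z+y)-A_2(z)+a(z)y.$$
Since $Q(s)=\int_0^11\{H_m(z)\le s\}\,dz$, we have $\rho_3=\int_{\mathbb R}\Lambda(z,\eta(z))\,dz$. For each constant $y$, $\int_{\mathbb R}\Lambda(z,y)\,dz=0$, so we may subtract $\Lambda(z,\eta(t))$ from the integrand. As $\partial_y\Lambda=a(z)-a(z+y)$, on $\Omega$ we obtain
$$|\rho_3|\le\frac C{h^2}\int w(z)\{|\eta(z)|+|\eta(t)|\}\,|\eta(z)-\eta(t)|\,dz.$$
Binomial moments give $\|\eta(z)\|_4\le Cn^{-1/2}$ and $\|\eta(z)-\eta(t)\|_4\le C\{(|z-t|+h)/n\}^{1/2}$. The inequalities of Minkowski and Hölder now give $\|\rho_31_\Omega\|_2\le C/(n\sqrt h)$. ∎

**Lemma 3** *Write $\phi=\phi_h$, $\omega=\omega_h$ and $P=e^{\omega^2}$. Then, with absolute constants,*
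$$|\phi^{(j)}(x)|\le\frac{CP}{1+x^2}\quad(1\le j\le4),\qquad |\phi(x)|\le C+\frac{CP}{1+|x|}. \tag{10}$$
*If $\xi$ is standard normal, $\mu\in\mathbb R$ and $\frac12\le\kappa\le2$, then*
$$E\phi'(\mu+\kappa\xi)\ge\frac{c\,\omega}{1+\omega^2\mu^2}+\frac{c-CP|\kappa-1|}{1+\mu^2},\qquad E\phi(\mu+\kappa\xi)^2\le C+\frac{CP^2}{1+\mu^2}. \tag{11}$$

*Proof* We have $\phi'(x)=(1+x^2)^{-1}+q(x)$, where $q$ has Fourier transform $\hat q(u)=(1-|u|/\omega)_+^2e^{u^2/2}$. For $0\le j\le3$, the function $u^j\hat q(u)$ is continuous and piecewise smooth. Its $L^1$ norm and the total variation of its derivative are at most $C\omega^6e^{\omega^2/2}\le CP$. Two integrations by parts give the first bound in (10). The second follows because $q$ is even and $\int q=1$.

Since $E\cos(u(\mu+\xi))=e^{-u^2/2}\cos u\mu$, we have $Eq(\mu+\xi)=\omega q_0(\omega\mu)$, where
$$q_0(x)=\frac1\pi\int_0^1(1-u)^2\cos ux\,du=\frac{2(x-\sin x)}{\pi x^3}\ge\frac c{1+x^2}.$$
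We also use the elementary inequalities
$$\frac1{2(1+y^2)(1+\mu^2)}\le\frac1{1+(\mu+y)^2}\le\frac{2(1+y^2)}{1+\mu^2}.$$
The left one completes the proof of the first bound in (11) for $\kappa=1$. The right one and (10) show that the derivative of $E\phi'(\mu+\kappa\xi)$ in $\kappa$ is at most $CP/(1+\mu^2)$ in absolute value. They also give the second bound in (11). ∎

**Lemma 4** *Suppose that $r>0$. For all large $n$, $\Gamma_n(\hat R_{h_0}(t))\ge-C\tau^2$ and, simultaneously for all admissible $h$,*
$$\frac{\Gamma_n(T_h)}{\tau^2}\ge\frac{c\,\omega_h\sqrt{h/h_0}}{1+\omega_h^2\,nd_h^2/h}-C.$$

*Proof* The first bound follows from Theorem 1. In the notation of Lemma 3,
$$P=e\min\{h/h_0,1/h\}^{1/8}\le e\,n^{1/48}. \tag{12}$$

*Step 1: the linear part.* Put $D^\circ=\int k_h(x)\ell(t+hx)\,dx$, $\sigma^2=\mathrm{Var}\,D^\circ$ and $\bar\sigma^2=h\nu_n\int\gamma'^2$. We have
$$\int k_h=\int xk_h(x)\,dx=0,\qquad -\tfrac12\int|x-y|k_h(y)\,dy=\gamma_h(x).$$
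By (8) and the differentiability of $V_n$ at $t$, uniformly in admissible $h$,
$$\sigma^2=h\nu_n\int\gamma_h'^2+O(h^2/n)=\bar\sigma^2(1+O(h)),\qquad E[LD^\circ]=h\nu_n+o(h/n).$$
Set $W=D^\circ/\sigma$, $\kappa=\sigma/\bar\sigma$ and $\mu=d_h/\bar\sigma$. Then
$$\kappa=1+O(h),\qquad \mu^2\asymp nd_h^2/h,\qquad E[LW]\asymp\sigma\asymp\tau\sqrt{h/h_0}. \tag{13}$$

*Step 2: the remainders.* Let $\Phi=\phi(D_h/\hat\sigma_h)$ and $\Phi^\circ=\phi(\mu+\kappa W)$. Lemma 1 gives $\|\hat r-r\|_2\le Cn^{-1/3}$. By (10), both $|\phi(x)|$ and $|x\phi'(x)|$ are at most $CP$. Hence
$$|\Phi-\phi(D_h/\bar\sigma)|\le CP\min\{1,|\log(\hat\sigma_h/\bar\sigma)|\}\le CP|\hat r-r|.$$
Together with Lemma 2 for $k_h$ and with (12), this gives
$$\|\Phi-\Phi^\circ\|_2\le CP\Big(n^{-1/3}+\frac1{h\sqrt n}\Big)\le Cn^{-1/6}.$$

Next write $\hat R_{h_0}(t)-R(t)=L+\rho_0$. Lemma 2 for $K$, formula (8) and Taylor's formula give
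$$\|\rho_0\|_2\le C\big(n^{-5/6}+\sqrt{h_0/n}+h_0^2\big)\le C\tau .$$
Since $\|L\|_2\,n^{-1/6}\le C\tau$, it follows that
$$\begin{aligned}\Gamma_n(T_h)&=\Gamma_n(\hat R_{h_0}(t))+2\tau E[(L+\rho_0)\Phi]-\tau^2E\Phi^2\\&\ge2\tau E[L\Phi^\circ]-4\tau^2E(\Phi^\circ)^2-C\tau^2.\end{aligned} \tag{14}$$

*Step 3: normal approximation.* Write $(L,W)=\sum_i(L_i,W_i)$, a sum of $m+n$ independent centred pairs, one for each observation. They satisfy $|L_i|\le C/n$, $|W_i|\le C/(n\sigma)$ and $EW_i^2\le1/\min(m,n)$.

Put $\varphi(x)=\phi(\mu+\kappa x)$. Expanding $\varphi(W)$ about $W-W_i$ gives
$$E[L\varphi(W)]=\sum_iE[L_iW_i]\,E\varphi'(W-W_i)+O(P/n).$$
Here $|E\varphi'(W-W_i)-E\varphi'(W)|\le CPn^{-1/2}$, and $\sum_i|E[L_iW_i]|\le\|L\|_2\le Cn^{-1/2}$. So the right side is $E[LW]\,E\varphi'(W)+O(P/n)$.

For any function $S$ with bounded third derivative, Lindeberg's replacement bound is
$$|ES(W)-ES(\xi)|\le C\|S'''\|_\infty\sum_iE|W_i|^3\le\frac{C\|S'''\|_\infty}{n\sigma}.$$
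Apply it to $\varphi'$ and $\varphi^2$. By (12) and (13), $P/n=O(\tau)$ and $P^2/(n\sigma)=O(1)$. Therefore
$$E[L\Phi^\circ]=\kappa E[LW]\,E\phi'(\mu+\kappa\xi)+O(\tau),\qquad E(\Phi^\circ)^2=E\phi(\mu+\kappa\xi)^2+O(1).$$

*Step 4: conclusion.* We have $P|\kappa-1|\le Ch^{7/8}$, which tends to zero uniformly in admissible $h$. Substituting Step 3, (11) and (13) into (14), we get
$$\frac{\Gamma_n(T_h)}{\tau^2}\ge\frac{c\,\omega\sqrt{h/h_0}}{1+\omega^2\mu^2}+\frac{c\sqrt{h/h_0}-CP^2}{1+\mu^2}-C.$$
The middle term is bounded below by a constant, because $P^2\le e^2(h/h_0)^{1/4}$. ∎

The last two lemmas concern an estimator $0\le T_n\le1$ and pairs $\theta=(f,g)\in\Theta_2$. Put $x_\theta=F^{-1}(1-t)$ and $\Psi(\theta)=R(t)$, so that $r=g(x_\theta)/f(x_\theta)$.

A *direction* is a pair $e=(e_1,e_2)$ of bounded functions on $[0,1]$ with zero integrals. We write $\partial_e$ for the derivative along $e$, and define its score by
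$$S_e=\sum_j\frac{e_1(X_j)}{f(X_j)}+\sum_i\frac{e_2(Y_i)}{g(Y_i)}.$$
For a bounded function $J$, consider the direction
$$\Big(-\frac nm\,r\,f\cdot\big(J-\textstyle\int Jf\big),\ \ g\cdot\big(J-\textstyle\int Jg\big)\Big).$$
Call it $v_\theta$ when $J(x)=1\{x>x_\theta\}$. Call it $v_{\theta,h}$ when $J(x)=J_0((x-x_\theta)/h)$, where $J_0$ is a fixed $C^\infty$ function equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$.

**Lemma 5** *Let $\theta,\theta'$ range over a ball of $\Theta_\beta$, $\beta\ge2$, and let $0<h\le1$. For each $a\in[0,\beta-1]$,*
$$\|v_{\theta,h}\|_{C^a}\le Ch^{-a},\qquad\text{and}\qquad \|v_{\theta'}-v_{\theta,h}\|_{L^2}^2\le Ch\quad\text{if }\|\theta'-\theta\|_\infty\le h. \tag{15}$$
*For every continuous direction $e$,*
$$\Gamma_n(\theta)\le-\frac2n\partial_eB(\theta)-\frac12B(\theta)^2+\frac Cn\|v_\theta-e\|_{L^2}^2. \tag{16}$$

*Proof* The first bound follows by scaling and the product rule. If $\|\theta'-\theta\|_\infty\le h$, then $x_\theta$, $r$ and $\Psi$ change by $O(h)$. Thus $v_{\theta'}-v_{\theta,h}$ is bounded, and it is $O(h)$ outside an interval of length $O(h)$. This proves (15).

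Differentiating $\int_{x_\theta}^1f=t$ and $\Psi=\int_{x_\theta}^1g$ gives
$$\partial_e\Psi=\int_{x_\theta}^1(e_2-re_1)=E[LS_e].$$
Also $\partial_eET_n=E[T_nS_e]$. Hence $\mathcal E=T_n-\Psi-L$ satisfies $E\mathcal E=B$ and $E[\mathcal ES_e]=\partial_eB$. Since $L=S_{v_\theta}/n$,
$$\Gamma_n(\theta)=-2E[\mathcal EL]-E\mathcal E^2\le-\frac2n\partial_eB-\frac12E\mathcal E^2+\frac2{n^2}ES_{v_\theta-e}^2,$$
which implies (16). ∎

**Lemma 6** *Assume (S). There are a ball $\mathcal O$ of $\Theta_2$ with $C^\infty$ centre $\theta_0$ and a constant $C$ with the following properties.*

*(i) $|B|\le C\tau$ on $\mathcal O$.*

*(ii) Let $h\to0$ be any sequence with $h/(h_0\log n)\to\infty$. For all large $n$ and all $\theta,\theta'\in\mathcal O$ with $\|\theta'-\theta\|_\infty\le h$,*
$$\Gamma_n(\theta')\le-\frac2n\partial_{v_{\theta,h}}B(\theta')+\frac{C\tau}n\sqrt{nh\log n}. \tag{17}$$

*Proof* (i) By (S), the closed sets $\{\theta:\Gamma_n(\theta)\ge-j\tau^2\text{ for all }n\}$, $j\in\mathbb N$, cover $\Theta_2$. One of them has an interior point. Since smooth pairs are dense, it contains a ball of some radius $3\epsilon$ with a smooth centre $\theta_0$. Let $\mathcal O'$ and $\mathcal O$ be the concentric balls of radii $2\epsilon$ and $\epsilon$.

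Take $\theta\in\mathcal O'$ and put $b(a)=B(\theta+av_{\theta,h_0})$ for $|a|\le l_0=\epsilon'h_0$. For a small fixed $\epsilon'$, this segment stays in the largest ball, and Lemma 5 gives
$$\frac2nb'+\frac12b^2\le C_1\tau^2 .$$
Thus $b'\le-nb^2/8$ wherever $b^2\ge4C_1\tau^2$.

Suppose that $b(0)<-2\sqrt{C_1}\,\tau$. Then $b$ decreases on $[0,l_0]$, and $(1/b)'\ge n/8$ there. As $1/b(l_0)<0$, we get $|b(0)|\le8/(nl_0)=8\tau/\epsilon'$. If $b(0)>2\sqrt{C_1}\,\tau$, apply the same argument to $-b(-a)$. Hence $|B|\le C\tau$ on $\mathcal O'$.

(ii) Put $e=v_{\theta',h_0}-v_{\theta,h}$. Apply (16) at $\theta'$ with the direction $v_{\theta',h_0}$. Its last term is $O(\tau^2)$, so it remains to prove that
$$|\partial_eB(\theta')|\le C\tau\sqrt{nh\log n}. \tag{18}$$
By (15), $\|e\|_\infty\le C$, $\|e\|_{C^1}\le C/h_0$ and $E_{\theta'}S_e^2\le\mathcal I:=C_2nh$. Let
$$N=\lceil\log_2n\rceil,\qquad l=\tfrac14\sqrt{N/\mathcal I}.$$
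The assumption on $h$ gives $l=o(h_0)$. So $\theta'+ae\in\mathcal O'$ for $|a|\le l$ and large $n$.

The likelihood ratio of $\theta'+ae$ to $\theta'$ is $\prod_i(1+ay_i)$, where the $y_i$ are the independent centred summands of $S_e$. Products of the $y_i$ over distinct index sets are orthogonal. The coefficient of $a^j$ in the likelihood ratio therefore has second moment at most $\mathcal I^j/j!$. Hence
$$E_{\theta'+ae}T_n=\sum_jc_ja^j,\qquad |c_j|\le(\mathcal I^j/j!)^{1/2}.$$
For $j>N$, the bound $j!\ge(j/3)^j$ gives $|c_j|l^j\le2^{-j}$. These terms sum to at most $1/n$ in absolute value on $[-l,l]$.

The densities are uniformly Lipschitz and $e$ is bounded. Expanding the equations that define $x_\theta$ and $\Psi$ therefore gives
$$\Psi(\theta'+ae)=\Psi(\theta')+a\,\partial_e\Psi(\theta')+O(a^2),$$
and $l^2=o(\tau)$. By the bound for $B$ on $\mathcal O'$, the polynomial
$$\Pi(a)=\sum_{j\le N}c_ja^j-\Psi(\theta')-a\,\partial_e\Psi(\theta')$$
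is bounded by $C\tau$ on $[-l,l]$. Its degree is at most $N$, and $\Pi'(0)=\partial_eB(\theta')$. Bernstein's inequality for polynomials gives
$$|\Pi'(0)|\le\frac Nl\max_{[-l,l]}|\Pi|\le C\tau\sqrt{N\mathcal I}.$$
This is (18), with a constant that does not depend on the sequence $h$. ∎
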